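# A nearly linear time preconditioner for the Gauss–Newton systems of a chemical database problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The optimal projection mapping problem fits $n$ points in $\mathbb R^l$ to the distances $\delta_{ij}$ among $n$ distinct descriptor vectors in $\mathbb R^m$, using squared distances and the weights $\delta_{ij}^{-4}$. This paper constructs a deterministic multilevel preconditioner for its dense Gauss–Newton matrix, with any positive semidefinite block diagonal damping. For every such database and every iterate, the preconditioned condition number is $O(m^7)$. The preconditioner is built and applied in $n(ml\log\Delta)^{O(1)}$ exact arithmetic operations, where $\Delta$ bounds the ratio of the largest distance to the smallest. For fixed $m$, Gauss–Newton and Levenberg–Marquardt systems are thereby solved in nearly linear time. The construction extends to the weights $\delta_{ij}^{-p}$ with $0<p<5$. Two reductions mark its limits. An extension to any $p>5$ would beat the conjugate gradient bound for general seven-point stencil systems. An extension to the exact Hessian of arbitrary distance tables would solve all dense positive definite systems in nearly quadratic time.

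**Keywords** Gauss–Newton matrix · Incomplete Hessian matrix · Multilevel preconditioning · Multidimensional scaling · Chemical database analysis

## 1 Introduction

Let a chemical database consist of $n$ distinct members $X_1,\dots,X_n\in\mathbb R^m$, and set $\delta_{ij}=\|X_i-X_j\|$. The optimal projection mapping problem [18, 19] asks for points $Y_1,\dots,Y_n\in\mathbb R^l$ that minimize

$$E(Y)=\frac14\sum_{i<j}\omega_{ij}r_{ij}^2,\qquad r_{ij}=\|Y_i-Y_j\|^2-\delta_{ij}^2,\qquad \omega_{ij}=\delta_{ij}^{-p}.\tag{1}$$

The database problem has $p=4$, so that (1) measures relative errors. Write $A[u]=u^TAu$ and $R_{ij}=Y_i-Y_j$. The Hessian $H$ and the Gauss–Newton matrix $G$ at $Y$ are given by

$$H[u]=G[u]+\sum_{i<j}\omega_{ij}r_{ij}\|u_i-u_j\|^2,\qquad G[u]=2\sum_{i<j}\omega_{ij}\big(R_{ij}^T(u_i-u_j)\big)^2.\tag{2}$$

Both are dense. Xie and Ni [18] reduced the cost of a Newton step by discarding the blocks of $H$ beyond a cutoff distance and applying the conjugate gradient method (CG). They used no preconditioner, and left preconditioning for very large databases to future work.

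Existing fast solvers do not settle this question, even for $G$. If $l=1$, then $G$ is a graph Laplacian. Laplacians and connection Laplacians have solvers that are nearly linear in the number of edges [9, 15], and Laplacians of complete geometric graphs are treated in [1]. If $l\ge2$, then $G$ is the stiffness matrix of a truss, and trusses with arbitrary bars and weights are as hard as general linear systems [11]. The truss solvers of [6] and [10] take about $n^{5/4}$ operations in the plane and about $n^{5/3}$ for suitable convex bodies in space. They require meshes of well-shaped simplices of comparable size.

An iterate $Y$ has no such structure. It may collapse clusters, flatten them onto different lines, or separate similar members. Multigrid methods have been used for multidimensional scaling [3], but without worst-case guarantees. For $l\ge2$ and arbitrary $Y$, the best bound known to us is about $n^2$ operations in exact arithmetic, obtained by row sampling [5] and CG.

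In this paper, we show that the form of the weights alone makes the system easy, whatever $Y$ is. Let $p=4$, let $D$ be positive semidefinite and block diagonal, and let $\Delta\ge2$ bound the ratio of the largest to the smallest distance in the maximum norm. We construct a preconditioner for $G+D$ with condition number $O(m^7)$ (Theorem 3). Up to factors polynomial in $m$ and $l$, it takes $n\log^4\Delta$ operations to build and $n\log^3\Delta$ to apply. For fixed $m$, this gives a nearly linear time solver. The preconditioner also serves every incomplete Gauss–Newton matrix that retains the diagonal blocks. It extends to general metric data after a nearly quadratic randomized preprocessing step.

The cost remains nearly linear for $0<p<5$, and is $n^{1+o(1)}$ at $p=5$ when $ml\log\Delta=n^{o(1)}$. Beyond five we prove a barrier, with $m=3$ and $l=7$: a comparable result would improve the CG bound for arbitrary seven-point stencil systems by a power of the condition number. We also show that, when $m$ is unrestricted, the exact Hessian at a local minimizer can encode any positive definite matrix. This is our reason for working with $G$.

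Several ingredients are borrowed. They are shifted grids [4], overlapping subdomains with a partition of unity [16], splitting nodes into copies [14], aggregation [17], the fictitious space lemma [13], and polynomial acceleration between levels [2, 15]. Two ingredients are specific to this paper. One is a class of dense forms that is closed under coarsening. The other is a partition of unity that varies only where the nodes have little leverage. For $p=4$, they reduce the size by a factor of about $k$ at a loss of about $k$ in condition number. About $\sqrt k$ coarse solves repair this loss, so the work decreases geometrically through the levels.

Section 2 defines the preconditioner and Sect. 3 analyzes it. Section 4 applies it to the database problem, and Sect. 5 proves the two reductions.

## 2 The multilevel preconditioner

We count exact operations on real numbers, including comparisons, square roots and integer parts. The exponent $p>0$ is fixed, and

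$$\bar p=\max\{p,4\},\qquad s=l+1,\qquad J=m+1,\qquad \eta=\frac1{4J}.$$

We write $a\lesssim b$ if $a\le c(ml)^c\,b$ for a constant $c$ depending only on $p$. All such constants can be read off from the proofs. The pseudoinverse of $A$ is $A^+$.

**Assumption 1** The descriptors are scaled so that $1\le\|X_i-X_j\|_\infty\le\Delta$ for $i\ne j$, where $\Delta\ge2$ is given.

**Definition 1** Let $A$ be positive semidefinite. A symmetric matrix $B$ is a *$\kappa$-inverse* of $A$ if

$$\kappa^{-1}A^+[b]\le B[b]\le A^+[b]\qquad\text{for all }b\in\operatorname{range}(A).$$

With such a $B$, preconditioned CG (PCG) reduces the $A$-norm error of a consistent system by a factor $\epsilon$ in $O(\sqrt\kappa\log(1/\epsilon))$ iterations.

The *scales* are $1,2,4,\dots,\sigma_*$, where $\sigma_*$ is the least power of two with $\eta\sigma_*\ge\Delta$. Their number $L$ satisfies $L\lesssim\log\Delta$. A *cube* is a set

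$$Q=\sigma\big(a+(b/J)\mathbf 1+[0,1)^m\big),\qquad a\in\mathbb Z^m,\quad b\in\{0,\dots,m\},$$

whose side $\sigma_Q=\sigma$ is a scale. Thus each scale has $J$ shifted grids. The *depth* of $x$ in $Q$ is $t_Q(x)=\operatorname{dist}_\infty(x,\mathbb R^m\setminus Q)/\sigma_Q$.

A coordinate of $x$ can be closer than $\sigma/(2J)$ to a wall of at most one of the $J$ grids. There are only $m$ coordinates. Hence, as in [4],

$$\text{at every scale, each point has depth at least }2\eta\text{ in some cube.}\tag{3}$$

**Definition 2** A *block system* has nodes $i=1,\dots,N$. Node $i$ carries:

- a site $x_i\in\{X_1,\dots,X_n\}$ and a radius $\rho_i$, which is a scale;
- an unknown vector $z_i$ with at most $s^2$ components, and a positive semidefinite form $q_i[z_i]$;
- a fixed matrix $P_i$ with $s$ columns and at most $s$ rows;
- a matrix $U_i$ of the same shape as $P_i$, depending linearly on $z_i$.

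Different nodes may share a site. Set

$$V_Q=\{i: x_i\in Q,\ \rho_i\le\sigma_Q\},\qquad w_{ij}=\sum_{Q:\ i,j\in V_Q}\sigma_Q^{-p}.$$

The matrix $A$ of the system is defined by

$$A[z]=\sum_iq_i[z_i]+\sum_{i,j}w_{ij}e_{ij},\qquad e_{ij}=\|U_iP_j^T+P_iU_j^T\|_F^2.\tag{4}$$

The last sum is over ordered pairs and includes $i=j$.

With $d_{ij}=\max\{\|x_i-x_j\|_\infty,\rho_i,\rho_j\}$, we have

$$(4J)^{-p}d_{ij}^{-p}\le w_{ij}\le\frac{J}{1-2^{-p}}\,d_{ij}^{-p}.\tag{5}$$

For the upper bound, every contributing cube has side at least $d_{ij}$, and at most $J$ contribute at each scale. For the lower bound, take the least scale $\sigma\ge\max\{\rho_i,\rho_j\}$ that exceeds $2J\|x_i-x_j\|_\infty$. Then $\sigma\le4Jd_{ij}$, and the cube given by (3) for $x_i$ contains $x_j$.

Products with $A$ are cheap. With $\Sigma_Q=\sum_{i\in V_Q}P_i^TP_i$,

$$\sum_{i,j\in V_Q}e_{ij}=2\sum_{i\in V_Q}\operatorname{tr}(U_i\Sigma_QU_i^T)+2\operatorname{tr}\Big[\Big(\sum_{i\in V_Q}P_i^TU_i\Big)^2\Big].$$

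Each node lies in at most $JL$ of the sets $V_Q$. Once these sets are listed, differentiating this identity gives $Az$ in $\lesssim NL$ operations.

Fix an integer $k\ge L$. A cube is *heavy* if $|V_Q|>k$ and *light* otherwise. The lemmas used in the following algorithm are proved in Sect. 3.

**Algorithm 1** (Coarsening a block system with $N>k$ nodes)

1. [CUTOFFS] For each light cube with $V_Q\neq\emptyset$, apply Lemma 3 to the depths and leverage scores
$$t_i=t_Q(x_i),\qquad \lambda_i=\operatorname{tr}(P_i\Sigma_Q^+P_i^T),\qquad i\in V_Q.$$
This gives a function $f$ with values in $[0,1]$, equal to $0$ for $t\le\eta$ and to $1$ for $t\ge2\eta$. Set $\varphi_Q(i)=f(t_i)$. If $Q$ is heavy or $i\notin V_Q$, set $\varphi_Q(i)=0$.

2. [CELLS] Order the cubes with $V_Q\ne\emptyset$ by decreasing side, breaking ties arbitrarily. For each of them, form
$$\chi_C(i)=\varphi_Q(i)\prod_{Q'\text{ before }Q}\big(1-\varphi_{Q'}(i)\big).$$
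If the support $C$ of this function is nonempty, call $Q$ *active* and call $C$ a *cell* of scale $\sigma_C=\sigma_Q$. If $\prod_Q(1-\varphi_Q(i))>0$, also create an *exceptional cell* $C=\{i\}$ of scale $\rho_i$, with $\chi_C(i)$ equal to this product. Cells of different origin are regarded as different.

3. [GROUPS] Assign each cell $C$ to a heavy cube of side $\sigma_C$ or $2\sigma_C$ that contains the site of one of its nodes (Lemma 4). Pack the cells assigned to a heavy cube into groups, closing a group as soon as its cell sizes total at least $k$. Give each group $g$ a site $x'_g$ in that cube, and let its radius $\rho'_g$ be the side of the cube. These sites and radii define $w'_{gg'}$ and $d'_{gg'}$ as above.

4. [SPLITTING] For each cell $C$ and each $i\in C$, make a copy $\alpha=(i,C)$ of node $i$ with its own unknown $z_\alpha$. Let $g(\alpha)$ be the group of $C$, and define $e_{\alpha\beta}$ as in (4). Set
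$$\tilde A[\tilde z]=\sum_C\Big(\sum_{i\in C}q_i[z_{(i,C)}]+\sum_{i,j\in C}w_{ij}e_{(i,C),(j,C)}\Big)+\sum_{\alpha,\beta}w'_{g(\alpha)g(\beta)}e_{\alpha\beta}.\tag{6}$$

5. [ELIMINATION] Eliminate unknowns inside each group (Lemma 5). This leaves a block system $A'$ whose nodes are the groups.

The original and split unknowns are related by

$$(\Psi z)_{(i,C)}=z_i,\qquad(\Phi\tilde z)_i=\sum_{C\ni i}\chi_C(i)z_{(i,C)}.$$

The products in Step 2 telescope, so $\sum_C\chi_C(i)=1$ and $\Phi\Psi=I$.

The preconditioner is recursive. If $N\le k$, it is $A^+$. Otherwise, the preconditioner for $A'$ yields one, $\tilde B$, for $\tilde A$. We then improve a multiple of $\Phi\tilde B\Phi^T$ by Chebyshev iteration.

## 3 The analysis of the preconditioner

The first lemma collects two standard facts [2, 13] in a form that allows singular matrices.

**Lemma 1** *Let $A$ and $\tilde A$ be positive semidefinite.*

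*(a) Suppose that linear maps $\Phi,\Psi$ satisfy $\Phi\Psi=I$, $A[\Phi\tilde z]\le c_1\tilde A[\tilde z]$ and $\tilde A[\Psi z]\le c_2A[z]$. If $\tilde B$ is a $\kappa$-inverse of $\tilde A$, then $c_1^{-1}\Phi\tilde B\Phi^T$ is a $c_1c_2\kappa$-inverse of $A$.*

*(b) Given a $\kappa$-inverse $B$ of $A$, a 2-inverse can be applied with at most $\lceil\sqrt\kappa\,\rceil$ products with each of $A$ and $B$.*

*Proof* The supremum of $2b^Tz-A[z]$ equals $A^+[b]$ if $b\in\operatorname{range}(A)$, and is infinite otherwise. For $b$ in this range, the hypotheses give

$$c_2^{-1}A^+[b]\le\sup_{\tilde z}\big(2b^T\Phi\tilde z-\tilde A[\tilde z]\big)\le c_1A^+[b].$$

The left inequality follows by restricting to $\tilde z=\Psi z$. Thus $\Phi^Tb\in\operatorname{range}(\tilde A)$, and (a) follows.

For (b), let $\nu=\lceil\sqrt\kappa\,\rceil$. The Chebyshev residual polynomial $r$ of degree $\nu$ has $r(0)=1$ and $|r|\le2e^{-2}<1/3$ on $[1/\kappa,1]$. Define $q$ by $xq(x)=\frac34(1-r(x))$. Then $xq(x)\in[1/2,1]$ on this interval, which contains the spectrum of $A^{1/2}BA^{1/2}$ on $\operatorname{range}(A)$. Hence $q(BA)B$ is a 2-inverse. □

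The next lemma is a Korn-type inequality whose constant does not depend on the geometry. The alignment step in its proof is familiar from low-rank matrix factorization; see, for example, [7].

**Lemma 2** *Consider a finite family of pairs $(P_\alpha,U_\alpha)$, with $e_{\alpha\beta}$ as in (4). Let $\gamma_{\alpha\beta}=\gamma_{\beta\alpha}\ge0$ and $\Gamma\ge0$ satisfy*

$$\sum_\beta\gamma_{\alpha\beta}P_\beta^TP_\beta\preceq\Gamma\sum_\beta P_\beta^TP_\beta\qquad\text{for all }\alpha.$$

*Then $\sum_{\alpha,\beta}\gamma_{\alpha\beta}e_{\alpha\beta}\le2\Gamma\sum_{\alpha,\beta}e_{\alpha\beta}$.*

*Proof* Stack the matrices into $P$ and $U$, and let $O=PP^+$. Let $\Omega$ be the skew-symmetric part of $OUP^T$. Since $\Omega=O\Omega O$, we have $\Omega=PKP^T$ for the skew-symmetric matrix $K=P^+\Omega(P^+)^T$. Replacing $U$ by $\hat U=U-PK$ changes none of the $e_{\alpha\beta}$.

Set $F=\hat UP^T$. Then $FO=F$ and $OF$ is symmetric, so $\operatorname{tr}(F^2)=\operatorname{tr}((OF)^2)\ge0$. Therefore

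$$\sum_{\alpha,\beta}e_{\alpha\beta}=\|F+F^T\|_F^2\ge2\|F\|_F^2.$$

By the symmetry of $\gamma$ and the hypothesis,

$$\sum_{\alpha,\beta}\gamma_{\alpha\beta}e_{\alpha\beta}\le4\sum_{\alpha,\beta}\gamma_{\alpha\beta}\|\hat U_\alpha P_\beta^T\|_F^2\le4\Gamma\|F\|_F^2.\qquad\square$$

We now construct the cutoffs. The leverage scores in Step 1 meet the hypothesis below, since their sum is the rank of $\Sigma_Q$.

**Lemma 3** *Let at most $k$ numbers $t_j\in[0,1]$ be given, with masses $\lambda_j\ge0$ of total at most $s$. There is a function $f:\mathbb R\to[0,1]$, equal to $0$ for $t\le\eta$ and to $1$ for $t\ge2\eta$, such that*

$$\sum_{j:\ t_j\ne t_i}\lambda_j\frac{|f(t_i)-f(t_j)|^2}{|t_i-t_j|^p}\lesssim k^{\bar p-3}\qquad\text{for every }i.\tag{7}$$

*The values $f(t_j)$ can be computed in $O(k)$ operations per number.*

*Proof* Let $h=\eta/(3k)$ and $I_a=[ah,(a+1)h)$, and let $a_j$ be the index with $t_j\in I_{a_j}$. Set

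$$\psi(a)=\sum_j\lambda_j(1+|a-a_j|)^{-2}.$$

Then $\sum_a\psi(a)\le3s$. The interval $[\eta,2\eta)$ consists of $3k$ of the $I_a$. At most $k$ of them contain some $t_j$, and at most $k$ have $\psi(a)>3s/k$. Choose $k$ of the others. Let $f$ start at zero, rise linearly by $1/k$ on each chosen interval, and be constant elsewhere. This construction has the stated cost.

Fix $i$, and consider the indices $j$ with $f(t_j)>f(t_i)$. If there are any, let $a$ be the first chosen index above $a_i$. Each such $j$ has $a_i<a<a_j$. With $b=a_j-a_i$, it follows that

$$b\ge1+|a-a_j|\ge2,\qquad bh/2\le t_j-t_i\le1,\qquad f(t_j)-f(t_i)\le b/k.$$

The $j$th term of (7) is therefore at most $\lambda_jk^{-2}(2/h)^{\bar p}b^{2-\bar p}$. Since $\bar p\ge4$, these terms sum to at most

$$k^{-2}(2/h)^{\bar p}\psi(a)\le3s(24J)^{\bar p}k^{\bar p-3}.$$

The indices with $f(t_j)<f(t_i)$ are treated symmetrically. □

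**Lemma 4** *The cells of Algorithm 1 have the following properties.*

*(i) Each cell has at most $k$ nodes, and $d_{ij}\le\sigma_C$ for $i,j\in C$.*

*(ii) If $i\in C$, then $x_i$ lies in a heavy cube of side $\sigma_C$ or $2\sigma_C$.*

*(iii) If $i\in C$ and $j\in C'$, then $\sigma_C\le4J(d_{ij}+2\sigma_{C'})$.*

*(iv) Each node lies in at most $\mu=1+J(1+\log_2(12J))$ cells.*

*Proof* Property (i) is immediate. For the others, observe that if $\varphi_Q(i)>0$, then $Q$ is light and contains the closed maximum-norm ball of radius $\eta\sigma_Q$ about $x_i$. Every cube $Q'$ inside this ball is light, because $V_{Q'}\subset V_Q$. Also $\sigma_Q<\sigma_*$, since otherwise $V_Q$ would contain all $N>k$ nodes.

For (ii), use (3) to choose a cube $Q'$ in which $x_i$ has depth at least $2\eta$. Take its side to be $\sigma_C$ if $C$ is exceptional, and $2\sigma_C$ otherwise. Then $i\in V_{Q'}$. If $Q'$ were light, we would have $\varphi_{Q'}(i)=1$ and hence $\chi_C(i)=0$, a contradiction.

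Property (iii) is clear if $C$ is exceptional. Otherwise, (ii) applied to $j\in C'$ gives a heavy cube inside the ball of radius $d_{ij}+2\sigma_{C'}$ about $x_i$. By the observation above, this radius exceeds $\eta\sigma_C$.

Finally, (iii) with $j=i$ shows that the scales of two cells containing $i$ differ by a factor of at most $12J$. At each scale, $x_i$ lies in $J$ cubes. This proves (iv). □

The cell sizes total at most $\mu N$, and there are at most $JLN/k$ heavy cubes. Each heavy cube has at most one group of size less than $k$. Hence the number of groups satisfies

$$N'\le(\mu+JL)N/k,\tag{8}$$

and every group holds fewer than $2k$ copies.

If $\alpha=(i,C)$ belongs to $g$, then $\rho_i\le\sigma_C\le\rho'_g\le2\sigma_C$ and $\|x_i-x'_g\|_\infty\le2\rho'_g$. For a second copy $\beta=(j,C')$, set $d_{\alpha\beta}=\max\{d_{ij},\sigma_C,\sigma_{C'}\}$. The triangle inequality gives $d_{\alpha\beta}/5\le d'_{g(\alpha)g(\beta)}\le9d_{\alpha\beta}$. By (5),

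$$d_{\alpha\beta}^{-p}\lesssim w'_{g(\alpha)g(\beta)}\lesssim d_{\alpha\beta}^{-p}.\tag{9}$$

We can now prove the main estimate.

**Theorem 1** *For every block system with $N>k$ nodes,*

$$\tilde A[\Psi z]\lesssim A[z]\qquad\text{and}\qquad A[\Phi\tilde z]\lesssim k^{\bar p-3}\tilde A[\tilde z].$$

*Proof* Throughout, $\alpha=(i,C)$ and $\beta=(j,C')$. By (5) and (9), $w'_{g(\alpha)g(\beta)}\lesssim w_{ij}$. Each node has at most $\mu$ copies, so the first inequality follows.

For the second, let $z=\Phi\tilde z$. By convexity, $q_i[z_i]\le\sum_{C\ni i}q_i[z_{(i,C)}]$.

Let $\theta_{ij}$ be the total variation distance between the probability vectors $(\chi_C(i))_C$ and $(\chi_C(j))_C$. It is the least off-diagonal mass of a joint distribution with these marginals. Take a joint distribution $\pi$ that attains it. By linearity,

$$U_iP_j^T+P_iU_j^T=\sum_{C\ni i,\ C'\ni j}\pi(C,C')\big(U_\alpha P_j^T+P_iU_\beta^T\big).$$

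Separating the terms with $C=C'$ from the others gives

$$e_{ij}\le2\sum_{C\ni i,j}e_{(i,C),(j,C)}+2\theta_{ij}^2\sum_{C\ni i,\ C'\ni j}e_{\alpha\beta}.$$

After multiplication by $w_{ij}$, the terms of the first sum occur in (6). In view of (9), it remains to prove

$$\sum_{\alpha,\beta}w_{ij}\theta_{ij}^2e_{\alpha\beta}\lesssim k^{\bar p-3}\sum_{\alpha,\beta}d_{\alpha\beta}^{-p}e_{\alpha\beta}.\tag{10}$$

Call $(i,j)$ *close* if some cell containing $i$ or $j$ has scale at least $36J^2d_{ij}$. If $(i,j)$ is not close, then $d_{\alpha\beta}\le36J^2d_{ij}$, and so $w_{ij}\theta_{ij}^2\lesssim d_{\alpha\beta}^{-p}$. Only the close pairs need further work.

Let $(i,j)$ be close. By Lemma 4(iii), every cell containing $i$ or $j$ has scale at least $(9J-1)d_{ij}/2\ge4Jd_{ij}$. None of these cells is therefore exceptional. They come from a family $\mathcal Q_{ij}$ of at most $2\mu$ active cubes. In each $Q\in\mathcal Q_{ij}$, one of the two sites has depth greater than $\eta$, and $\eta\sigma_Q\ge d_{ij}$. Hence both $i$ and $j$ belong to $V_Q$.

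To bound $\theta_{ij}$, give each cube an independent uniform variable $\xi_Q\in(0,1)$. Let node $i$ select the first cube with $\xi_Q<\varphi_Q(i)$, and let node $j$ do the same with $\varphi_Q(j)$. The two selections have the distributions $(\chi_C(i))_C$ and $(\chi_C(j))_C$, so they lie in $\mathcal Q_{ij}$ almost surely. If they differ, then for the earlier one $\xi_Q$ lies between $\varphi_Q(i)$ and $\varphi_Q(j)$. A union bound and the Cauchy–Schwarz inequality give

$$w_{ij}\theta_{ij}^2\le2\mu\sum_{Q\in\mathcal Q_{ij}}\gamma^Q_{ij},\qquad\gamma^Q_{ij}=w_{ij}|\varphi_Q(i)-\varphi_Q(j)|^2.\tag{11}$$

Fix an active cube $Q$, and let $\tilde V_Q$ be the set of all copies of the nodes of $V_Q$. For $i,j\in V_Q$ we have $d_{ij}\ge\sigma_Q|t_i-t_j|$. The definition of the leverage scores gives $P_j^TP_j\preceq\lambda_j\Sigma_Q$. Thus (5) and (7) yield, for every $i\in V_Q$,

$$\sum_{\beta\in\tilde V_Q}\gamma^Q_{ij}P_j^TP_j\preceq\mu\Big(\sum_{j\in V_Q}\gamma^Q_{ij}\lambda_j\Big)\Sigma_Q\preceq\Gamma\Sigma_Q,\qquad\Gamma\lesssim k^{\bar p-3}\sigma_Q^{-p}.$$

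Every node has at least one copy, so $\Sigma_Q\preceq\sum_{\beta\in\tilde V_Q}P_\beta^TP_\beta$. Lemma 2 therefore applies to $\tilde V_Q$. Together with (11), it shows that the close pairs contribute

$$\lesssim k^{\bar p-3}\sum_{Q\text{ active}}\sigma_Q^{-p}\sum_{\alpha,\beta\in\tilde V_Q}e_{\alpha\beta}\tag{12}$$

to the left side of (10).

Finally, let $Q$ be active and $\alpha,\beta\in\tilde V_Q$. Choose a node $i_0$ in the cell of $Q$. Since $d_{ii_0}\le\sigma_Q$, Lemma 4(iii) gives $\sigma_C\le12J\sigma_Q$. The same bound holds for $\sigma_{C'}$, and $d_{ij}\le\sigma_Q$. Hence $\sigma_Q\ge d_{\alpha\beta}/(12J)$. At most $J$ cubes of each scale contain $x_i$, so the sum of $\sigma_Q^{-p}$ over these cubes is $\lesssim d_{\alpha\beta}^{-p}$. Substitution into (12) proves (10). □

The next lemma shows that block systems are closed under coarsening.

**Lemma 5** *An invertible change of variables within each group transforms $\tilde A$ into $\big(\bigoplus_ga_g\big)\oplus A'$. Here each $a_g$ is positive semidefinite of order less than $2ks^2$, and $A'$ is a block system with sites $x'_g$ and radii $\rho'_g$.*

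*Proof* Stack the matrices of the copies in $g$ into $P_g$ and $U_g$. Let the columns of $O_g$ be an orthonormal basis of $\operatorname{range}(P_g)$; there are at most $s$ of them. Set

$$P'_g=O_g^TP_g,\qquad U'_g=O_g^TU_g,\qquad U_g^\perp=U_g-O_gU'_g,$$

and define $e'_{gg'}$ from the primed matrices as in (4). By orthogonality,

$$\sum_{\alpha\in g,\ \beta\in g'}e_{\alpha\beta}=\|U_gP_{g'}^T+P_gU_{g'}^T\|_F^2=e'_{gg'}+\|U_g^\perp P_{g'}^T\|_F^2+\|U_{g'}^\perp P_g^T\|_F^2.$$

Consequently $\tilde A[\tilde z]=\sum_g\hat q_g+\sum_{g,g'}w'_{gg'}e'_{gg'}$, where $\hat q_g$ involves only the unknowns of $g$. It is the sum of the cell terms of (6) that belong to $g$ and of

$$2\operatorname{tr}\big(U_g^\perp S_g(U_g^\perp)^T\big),\qquad S_g=\sum_{g'}w'_{gg'}P_{g'}^TP_{g'}.$$

In particular, $\hat q_g$ is positive semidefinite.

Split the unknowns of $g$ into a component $y_g$ in the kernel of the linear map $U'_g$ and a complementary component $z'_g$. The latter has dimension at most $s^2$, and $U'_g$ depends only on it. In these coordinates, let $\hat q_g$ have the matrix $\begin{pmatrix}a_g&b_g\\b_g^T&c_g\end{pmatrix}$. Completing the square gives

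$$\hat q_g=a_g[y_g+a_g^+b_gz'_g]+q'_g[z'_g],\qquad q'_g=c_g-b_g^Ta_g^+b_g\succeq0.$$

Take $y_g+a_g^+b_gz'_g$ and $z'_g$ as the new variables. □

**Theorem 2** *Let Assumption 1 hold, and let $A$ be a block system with at most $n$ nodes. If $0<p<5$, a 2-inverse of $A$ can be built and applied deterministically in $\lesssim nL^{c}$ operations, where $c$ depends only on $p$. For $p\le4$, the construction cost, application cost and storage are $\lesssim nL^4$, $\lesssim nL^3$ and $\lesssim nL^2$, respectively. If $p=5$ and $ml\log\Delta=n^{o(1)}$, all three are $n^{1+o(1)}$.*

*Proof* Consider one level with $N\le n$ nodes. Assumption 1 implies $n\le(\Delta+1)^m$, so $\log N\lesssim L$. The steps of Algorithm 1 have the following costs.

- Listing the sets $V_Q$ by sorting costs $\lesssim NL^2$.
- The cutoffs, cells, groups and weights inside cells cost $\lesssim NLk$.
- The matrices $S_g$ are obtained by summing over cubes, at a cost $\lesssim NL^2$ including sorting.
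- The dense computations in Lemma 5 are cubic in the group sizes, and cost $\lesssim Nk^2$.

Since $k\ge L$, the level is built in $\lesssim Nk^2$ operations. Its storage, the cost of applying its local matrices, and the cost of a product with $A$ are each $\lesssim Nk$. The same bounds hold for the pseudoinverse when $N\le k$.

By Lemma 5, the matrices $a_g^+$ and a 2-inverse of $A'$ give a 2-inverse of $\tilde A$. Theorem 1 and Lemma 1 then give a 2-inverse of $A$ that uses $\nu$ coarse applications. Together with (8),

$$\nu\le c_0k^{(\bar p-3)/2},\qquad N'\le c_0LN/k,$$

where $1\le c_0\lesssim1$ is independent of $k$ and of the level. The application cost thus satisfies

$$\mathcal T(N)\le\nu\big(c_0'Nk+\mathcal T(N')\big),\qquad c_0'\lesssim1.\tag{13}$$

For $p<5$, choose $k=\lceil(2c_0^2L)^{2/(5-\bar p)}\rceil$. Then $\nu N'\le N/2$, and (13) gives $\mathcal T(N)\lesssim Nk^{(\bar p-1)/2}$. Each level is built only once, so the total construction cost is $\lesssim nk^2$ and the storage is $\lesssim nk$. For $p\le4$ we have $k\lesssim L^2$, which gives the stated powers.

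For $p=5$, set $\Lambda=2c_0^2L$ and $k=\lceil\Lambda\exp\sqrt{\log n\log\Lambda}\,\rceil$. Then $k=n^{o(1)}$, and there are at most $\sqrt{\log n/\log\Lambda}$ coarsenings. The work grows by a factor $\nu N'/N\le\Lambda$ per level, so the total is $nk^{O(1)}=n^{1+o(1)}$. □

## 4 The preconditioner for the chemical database problem

In this section, $D$ is any positive semidefinite block diagonal matrix with $l\times l$ blocks. The choices $D=0$ and $D=\lambda I$ give the Gauss–Newton and Levenberg–Marquardt systems.

**Theorem 3** *Let Assumption 1 hold and $0<p\le5$. For every $Y$ and every $D$, an $O(m^{1+3p/2})$-inverse of $G+D$ can be built and applied within the bounds of Theorem 2. In particular, for $p=4$ an $O(m^7)$-inverse is built in $\lesssim n\log^4\Delta$ operations, applied in $\lesssim n\log^3\Delta$ operations, and stored in $\lesssim n\log^2\Delta$ numbers.*

*Proof* Define a block system $A$ by

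$$x_i=X_i,\quad\rho_i=1,\quad z_i=u_i,\quad q_i=D_{ii},\quad P_i=(Y_i^T,\,1),\quad U_i=(u_i^T,\,-u_i^TY_i).$$

Then $U_iP_j^T+P_iU_j^T=-R_{ij}^T(u_i-u_j)$. Hence $e_{ii}=0$ and $G[u]=\sum_{i\ne j}\omega_{ij}e_{ij}$. For $i\ne j$ we have $d_{ij}\le\delta_{ij}\le\sqrt m\,d_{ij}$. By (5),

$$(4J)^{-p}(G+D)\preceq A\preceq\frac{Jm^{p/2}}{1-2^{-p}}\,(G+D).$$

The result follows from Theorem 2 and Lemma 1(a) with $\Phi=\Psi=I$. □

A complete solver also needs fast products with $G$. These come from the usual fast multipole decomposition [8].

**Corollary 1** *Let Assumption 1 hold, and fix $m$ and $0<p<5$. Let $A=G+D$, $b\in\operatorname{range}(A)$ and $0<\epsilon<1/2$. A vector $u$ with $\|u-A^+b\|_A\le\epsilon\|A^+b\|_A$ can be computed in $O\big(n(l\log(\Delta/\epsilon))^c\big)$ operations, where $c$ depends only on $m$ and $p$.*

*Proof* Use the unshifted dyadic grids of sides $1/2,1,\dots,\sigma_*$. Call two cubes of one grid neighbors if their closures meet. For each pair $i\ne j$, there is a unique $\sigma$ such that the cubes of $X_i$ and $X_j$ are neighbors at side $2\sigma$ but not at side $\sigma$. Then $\sigma\le\delta_{ij}\le4\sqrt m\,\sigma$, and each cube has at most $6^m$ partners of this kind. Write

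$$\omega_{ij}=(16m\sigma^2)^{-p/2}(1-y)^{-p/2},\qquad y=1-\frac{\delta_{ij}^2}{16m\sigma^2}\in\Big[0,1-\frac1{16m}\Big].$$

Truncating the binomial series after $O(\log(1/\epsilon))$ terms gives weights with $(1-\epsilon)\omega_{ij}\le\hat\omega_{ij}\le\omega_{ij}$.

On each pair of partner cubes, $\hat\omega_{ij}$ is a polynomial of degree $O(\log(1/\epsilon))$ in $X_i$ and $X_j$. The vector $R_{ij}R_{ij}^T(u_i-u_j)$ is a cubic polynomial in $Y_i,Y_j,u_i,u_j$. Summing monomials over cubes therefore evaluates a product with the reweighted matrix $\hat A$ within the stated cost.

Since $(1-\epsilon)A\preceq\hat A\preceq A$, we have $\|\hat A^+b-A^+b\|_A\le2\epsilon\|A^+b\|_A$. Apply PCG to $\hat A$ with the preconditioner of Theorem 3, and rescale $\epsilon$ by a constant. □

The weights $\hat\omega_{ij}$ do not depend on $Y$. The objective $\hat E$ that they define satisfies $(1-\epsilon)E\le\hat E\le E$ everywhere, and the same summation evaluates $\hat E$ and its gradient. Thus, for fixed $m$, computing and testing a Levenberg–Marquardt step for $\hat E$ takes nearly linear time.

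We next turn to the incomplete matrices of [18]. Let $\mathcal P$ be any symmetric block pattern containing the diagonal. Let $G_{\mathcal P}$ and $H_{\mathcal P}$ be obtained from $G$ and $H$ by setting the blocks outside $\mathcal P$ to zero. Define block diagonal matrices by

$$(D_{\mathcal P})_{ii}=2\sum_{j:\,(i,j)\notin\mathcal P}\omega_{ij}R_{ij}R_{ij}^T,\qquad(D_r)_{ii}=2\sum_{j\ne i}\omega_{ij}|r_{ij}|\,I.$$

**Corollary 2** *Given $D_{\mathcal P}$ and $D_r$, Theorem 3 also holds for $G_{\mathcal P}$ and for the shifted incomplete Hessian $H_{\mathcal P}+2D_r$. The constants do not depend on $\mathcal P$.*

*Proof* Let $G_1$ and $G_2$ be the parts of the sum for $G$ in (2) over the retained and the discarded pairs. Then $G_{\mathcal P}=G_1+D_{\mathcal P}$ and $0\preceq G_2\preceq2D_{\mathcal P}$. Hence

$$G_{\mathcal P}\preceq G+D_{\mathcal P}\preceq3G_{\mathcal P}.$$

By diagonal dominance, $-D_r\preceq H_{\mathcal P}-G_{\mathcal P}\preceq D_r$. With $A=G+D_{\mathcal P}+D_r$, this gives $A/3\preceq H_{\mathcal P}+2D_r\preceq3A$. Now use Theorem 3 and Lemma 1(a). □

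Because the dependence on $m$ in Theorem 3 is polynomial, descriptors can be dispensed with.

**Corollary 3** *Let $0<p<5$, and let $(\delta_{ij})$ be any metric with nonzero distances in $[1,\Delta]$. There is a randomized preprocessing step of cost $O(n^2\log^2n)$ after which, with high probability, the following holds for all $Y$ and $D$. A $(\log n)^{O(1)}$-inverse of $G+D$ can be built and applied in $n(l\log(n\Delta))^{O(1)}$ operations.*

*Proof* Bourgain's embedding, in the algorithmic form of [12], maps an $n$-point metric into a Euclidean space of dimension $O(\log^2n)$ with distortion $O(\log n)$, with high probability. Its coordinates are distances to random subsets, so it can be computed and normalized at the stated cost. It changes the weights by polylogarithmic factors. Apply Theorem 3 to the embedded points. □

## 5 Limits of the results

We first show that the exponent five is not an artifact of the proof. On a cubic grid of $N>1$ vertices in $\mathbb Z^3$, consider the form

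$$A_0[v]=\sum_{\text{edges }ab}\|W_{ab}(v_a-v_b)\|^2+\sum_aD_a[v_a],\qquad v_a\in\mathbb R^l,\tag{14}$$

where the $W_{ab}$ are orthogonal projectors and $D_a\succeq0$.

**Theorem 4** *Fix $p>5$ and $l$, and let $A_0\succeq I/K$ with $K\ge1$. In $O(n)$ operations one can construct a database with $m=3$, $n=O(NK^{1/(p-3)})$ and $\Delta\le n$, together with $Y$ and $D$, with the following property. A fixed multiple of a fixed principal submatrix of any $\kappa$-inverse of $G+D$ is an $O(\kappa)$-inverse of $A_0$.*

*Proof* Let $h$ be the least multiple of $l+1$ with $h^{p-3}\ge K$. Dilate the grid by $h$, and take all integer points on its edges as the members. The member at a grid vertex $a$ receives the block $D_a/h$. All other blocks of $D$ are zero.

Number the members on an edge $ab$ by $j=0,\dots,h$. If $l+1$ divides $j$, set $Y_j=0$. Otherwise let $Y_j$ be the column of $W_{ab}$ with index $j\bmod(l+1)$. Thus $\|Y_j\|\le1$, and $Y=0$ at every grid vertex. Set $A=G+D$, and let $\Phi$ be restriction to the grid vertices.

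If $j<h$ is divisible by $l+1$, then

$$\|W_{ab}(u_j-u_{j+l+1})\|^2\le2\sum_{i=j+1}^{j+l}\Big[\big(Y_i^T(u_j-u_i)\big)^2+\big(Y_i^T(u_i-u_{j+l+1})\big)^2\Big].$$

Each square on the right occurs in $G[u]$ with weight at least $(l+1)^{-p}$. Summing along each edge and using the Cauchy–Schwarz inequality, we obtain

$$A_0[\Phi u]\le O(h)A[u].\tag{15}$$

Conversely, define $u=\Psi v$ on the edge $ab$ by

$$u_j=W_{ab}\Big(v_a+\frac jh(v_b-v_a)\Big)+(I-W_{ab})v_c,$$

where $c=a$ for $j<h/2$ and $c=b$ otherwise. Clearly $\Phi\Psi=I$. Write $\beta_{ab}=\|W_{ab}(v_a-v_b)\|$. There are three kinds of pairs in $G[u]$.

First, suppose that both members lie on one edge $ab$. Then $R_{ij}\in\operatorname{range}(W_{ab})$, so $|R_{ij}^T(u_i-u_j)|\le2\delta_{ij}\beta_{ab}/h$. These pairs contribute $O(\beta_{ab}^2/h)$.

Second, suppose that they lie on no common edge and $\delta_{ij}<h/2$. They then lie on edges $ab$ and $ab'$, at positive integer distances $t,t'\le\delta_{ij}$ from the common vertex. Hence $\|u_i-u_j\|\le\delta_{ij}(\beta_{ab}+\beta_{ab'})/h$. Since $\sum_{t,t'\ge1}\max\{t,t'\}^{2-p}$ converges, these pairs contribute $O((\beta_{ab}^2+\beta_{ab'}^2)/h^2)$.

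Third, all remaining pairs have $\delta_{ij}\ge h/2$. A ball of radius $t\ge h/2$ contains $O(t^3/h^2)$ members. For each $i$, the weights of these pairs therefore total $O(h^{1-p})$. Their contribution is

$$O(h^{1-p})\|u\|^2\le O(h^{2-p})\|v\|^2\le O(h^{2-p}K)A_0[v]\le O(1/h)A_0[v].$$

Adding the three contributions and $D[u]$ gives $A[\Psi v]\le O(1/h)A_0[v]$. The result follows from this bound, (15) and Lemma 1(a). □

A *seven-point matrix* is a matrix $F$, indexed by the grid vertices, with $F_{ab}=0$ unless $a$ and $b$ are equal or adjacent. It need not be symmetric.

**Corollary 4** *Let $p>5$, $m=3$ and $l=7$. Suppose that an $n^{o(1)}$-inverse of $G+D$ can always be built and applied in $n^{1+o(1)}$ operations when $\Delta\le n$. Then every seven-point system with $|F_{ab}|\le1$ and $F^TF\succeq I/K$, $K\ge1$, can be solved to relative residual $\epsilon$ in*

$$\big(NK^{1/(p-3)}\big)^{1+o(1)}\log(1/\epsilon)$$

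*operations.*

*Proof* Color the vertex $a$ by $c(a)=a_1+2a_2+3a_3\bmod7$. A vertex and its neighbors have distinct colors. Index the coordinates of $\mathbb R^7$ by the colors, and let $W_{ab}$ project onto the coordinates $c(a)$ and $c(b)$. Let $D_a[v_a]$ be $\big(\sum_bF_{ab}(v_a)_{c(b)}\big)^2$, plus the squares of any coordinates whose colors occur neither at $a$ nor at its neighbors.

Set $x_a=(v_a)_{c(a)}$. Let $y$ list the differences $(v_a)_{c(b)}-x_b$ for adjacent $a,b$, together with the unused coordinates. The map $v\mapsto(x,y)$ and its inverse have bounded norms, and

$$A_0[v]=\|Fx+F_1y\|^2+\|y\|^2\qquad\text{with }\|F_1\|\le\sqrt6.$$

Thus $A_0[v]$ is within constant factors of $\|Fx\|^2+\|y\|^2$, and $A_0\succeq I/O(K)$. Theorem 4 gives a preconditioner for $A_0$. Lemma 1(a), applied to the maps $(x,y)\mapsto x$ and $x\mapsto(x,0)$, transfers it to $F^TF$. Apply PCG to the normal equations. □

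The CG bound for these normal equations is $O(NK^{1/2}\log(1/\epsilon))$, and $1/(p-3)<1/2$ exactly when $p>5$. For $K=N^{2/3}$, the cost in Corollary 4 is below $N^{4/3}$ by a power of $N$. The quantity $N^{4/3}$ is both the CG cost and the number of entries in the top separator block of nested dissection. We know of no method that achieves such a bound. This is a barrier, and not an unconditional lower bound.

Our last result concerns the residual term in (2).

**Theorem 5** *Let $p=4$ and $l=1$, and let $F$ be any symmetric positive definite matrix of order $N$. In $O(N^2)$ operations one can construct the distance table of a Euclidean database with $n=2N+2$ members and distances in $[1/2,2]$, together with a local minimizer $Y$ of $E$, with the following property. Every $\kappa$-inverse of the Hessian $H$ at $Y$ yields a $\kappa$-inverse of $F$, at an extra cost of $O(N)$ per application.*

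*Proof* Let $W$ be the identity matrix of order $N$ with the row $-\mathbf 1^T$ appended. Set $Z=\varepsilon WFW^T$, where $\varepsilon>0$ is chosen so that all $|Z_{ij}|\le1/(2n)$. Divide the members into two halves of size $N+1$. Within each half set $\delta_{ij}^{-2}=1+Z_{ij}$, and between the halves set $\delta_{ij}^2=2$.

Consider the matrix with unit diagonal and off-diagonal entries $1-\delta_{ij}^2/2$. It is block diagonal, and each of its two blocks is within $1/4$ in norm of $(I+\mathbf 1\mathbf 1^T)/2$. It is therefore positive definite, so the distances are realized by unit vectors in $\mathbb R^n$.

Let $\zeta_i=1$ on the first half and $\zeta_i=-1$ on the second, and set $Y_i=\zeta_i/\sqrt2$. Then $R_{ij}=0$ within a half and $r_{ij}=0$ between the halves, so the gradient of $E$ vanishes. By (2), the off-diagonal entries of $H$ are $1+Z_{ij}$ within a half and $-1$ between the halves. The matrices $H$, $\zeta\zeta^T$ and $Z$ all have zero row sums. Writing $u=(u_+,u_-)$, we obtain

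$$H[u]=(\zeta^Tu)^2+\varepsilon F[W^Tu_+]+\varepsilon F[W^Tu_-].$$

This form is positive semidefinite and vanishes only on constant vectors. Hence $Y$ is a strict local minimizer up to translation.

Finally, set $\Phi u=W^Tu_+$ and $\Psi x=(W(W^TW)^{-1}x,\,0)$. Then $\Phi\Psi=I$, $F[\Phi u]\le\varepsilon^{-1}H[u]$ and $H[\Psi x]=\varepsilon F[x]$. Lemma 1(a) completes the proof. □

An analogue of Corollary 3 for the exact Hessian, even at local minimizers only, would thus solve every dense positive definite system in $N^2(\log N)^{O(1)}\log(1/\epsilon)$ operations. Theorem 5 uses $m=n$, and leaves the exact Hessian for fixed $m$ open.

The results of this paper bound the cost of one step in exact arithmetic. They do not bound the number of outer iterations or the effect of rounding errors. The polynomial factors in $m$ and $l$ have not been optimized, and the method has not been tested numerically.
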